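\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Xcal}{{\mathcal X}}
\newcommand{\Pcal}{{\mathcal P}}
\newcommand{\Qcal}{{\mathcal Q}}
\newcommand{\Lcal}{{\mathcal L}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\lead}{\mathrm{lead}}

\title{Classes of Linear Growth Are Tree-Like and Embed in Half-Spaces of Bounded Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The growth function of a concept class counts the labelings that the class induces on $m$ instances. The dual growth function counts the regions into which $m$ concepts cut the domain. For classes of VC-dimension 1 both functions are linear, and such classes are well understood: they are described by a tree \cite{BD}, and they can be realized by half-planes \cite{AHW}. In contrast, realizing a class of VC-dimension 2 by half-spaces may require a dimension polynomial in the size of the domain.

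We show that linear growth is enough for both kinds of structure. Our first result is that if the two growth functions are at most $Cm$, then there is a tree of partitions on each level of which every concept follows a blockwise constant pattern outside a bounded number of blocks. We deduce that the class embeds in half-spaces whose dimension depends only on $C$. The bound previously available was logarithmic in the size of the domain. In the language of graphs, linear neighborhood complexity implies bounded sign-rank.

Our second result is that the hypothesis is tight. The dimension can be unbounded when one growth function is linear and the other is allowed to exceed a linear bound by an arbitrarily slowly growing factor.
\end{abstract}

\section{Preliminaries: Growth functions and half-spaces}

All domains in this note are finite. The upper bounds do not depend on the size of the domain, so they hold uniformly for all finite restrictions of an infinite class. Throughout, $C$ is a positive integer.

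\begin{definition}
Let $H \subseteq 2^{\Xcal}$ be a concept class.
\begin{itemize}
\item The \emph{growth function} $\pi_H(m)$ is the maximum of $|\{h \cap A : h \in H\}|$ over all $A \subseteq \Xcal$ with $|A| \leq m$.
\item The \emph{dual growth function} $\pi^*_H(m)$ is the maximum number of distinct sets $\{h \in B : x \in h\}$, $x \in \Xcal$, over all $B \subseteq H$ with $|B| \leq m$.
\item $H$ is \emph{$C$-linear} if $\pi_H(m) \leq Cm$ and $\pi^*_H(m) \leq Cm$ for all $m \geq 1$.
\end{itemize}
\end{definition}

Ben-David \cite{BD} proved that, once the labels of a suitable set of instances are flipped, the members of a class of VC-dimension 1 become initial segments of a tree ordering. These classes are the basic examples of linear growth.

\begin{claim}
Every class of VC-dimension at most $1$ is $4$-linear.
\end{claim}

\begin{proof}
Sauer's lemma gives $\pi_H(m) \leq m+1$. Given a set $B$ of $m$ concepts, fix $f \in B$ and let $S_x=\{h \in B: h(x) \neq f(x)\}$. Any two of these sets are nested or disjoint, since otherwise two instances are shattered. So there are at most $2m$ of them. The region of $x$ is determined by $S_x$ and $f(x)$.
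\end{proof}

\begin{definition}
The \emph{dimension}, or \emph{sign-rank}, of $H$ is the least $D$ for which there are vectors $a_h, b_x \in \R^D$ such that $\langle a_h,b_x\rangle>0$ when $x \in h$ and $\langle a_h,b_x\rangle<0$ when $x \notin h$. We denote it by $\dim(H)$.
\end{definition}

Thus $\dim(H)$ is the number of features needed to express $H$ by linear classifiers. Alon, Haussler and Welzl \cite{AHW} showed that VC-dimension 1 implies $\dim(H) \leq 3$ (see also \cite[Theorem 2]{AMY}). Ben-David, Eiron and Simon \cite{BES} showed that bounded VC-dimension is compatible with a dimension polynomial in $n=|\Xcal|$. Alon, Moran and Yehudayoff \cite{AMY} obtained $\Omega(\sqrt n/\log n)$ already for VC-dimension 2.

For $C$-linear classes, the best earlier bound that we know is $O_C(\log n)$. Welzl's theorem \cite{Welzl} orders the domain so that every concept changes its value $O_C(\log n)$ times, and one then uses the moment curve, as in \cite{AMY}. This method cannot give a constant, since logarithmically many changes are needed even for the neighborhoods of cographs \cite{CG}. Theorem \ref{thm_embedding} below removes the dependence on $n$.

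It is convenient to treat instances and concepts alike. Let $G$ be a finite simple graph on a vertex set $V$, and let $N(v)$ be the neighborhood of $v$. The \emph{trace} of $v$ on a set $A$ is $N(v) \cap A$. We call $G$ \emph{$C$-linear} if its vertices have at most $C|A|$ traces on every nonempty $A \subseteq V$. The dimension of $G$ is that of the class $\{N(v): v \in V\}$. The incidence graph of a $C$-linear class $H$, on the disjoint union of $\Xcal$ and $H$, is $(C+1)$-linear, and its dimension is at least $\dim(H)$.

We say that a vertex $u$ \emph{splits} a set if the set contains both a neighbor and a non-neighbor of $u$.

\section{A structure theorem for classes of linear growth}

The tree that we construct gives a description of the graph at every resolution. At each resolution, every vertex departs from the description in only a bounded number of places.

\begin{definition}
A \emph{tree of width $k$} for a graph is a sequence of partitions $\Pcal_0, \ldots, \Pcal_T$ of $V$, each refining the previous one, such that:
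\begin{itemize}
\item $\Pcal_0=\{V\}$, and $\Pcal_T$ consists of the singletons.
\item For every $t<T$ and $P \in \Pcal_t$ there is a union $U_P$ of parts of $\Pcal_t$ such that, for all $u \in P$, the set $N(u) \sd U_P$ meets at most $k$ parts of $\Pcal_{t+1}$.
\end{itemize}
\end{definition}

\begin{theorem} \label{thm_structure}
For every $C$ there is a $k \leq 2^{\mathrm{poly}(C)}$ such that every $C$-linear graph has a tree of width $k$.
\end{theorem}

The definition is a relative of the merge sequences of Dreier and Toru\'nczyk \cite{DT}. The closest earlier result is due to Dreier, M\"ahlmann, McCarty, Pilipczuk and Toru\'nczyk \cite{DMMPT}, who obtain radius-1 merge sequences from bounds on the growth function, with a width that depends on the size of the graph. A logarithmic loss is typical of iterative reweighting, as in \cite{Welzl}. We avoid it by choosing the weights for all resolutions simultaneously, as a fixed point.

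A \emph{weight} is a function $\mu: V \to (0,\infty)$, regarded as a measure. It defines a pseudometric and unit balls,
\[ d_\mu(u,v)=\mu(N(u) \sd N(v)), \qquad B_\mu(u)=\{v: d_\mu(u,v) \leq 1\}. \]
Fix the constants
\[ \kappa=\frac{1}{1536\,C^2}, \qquad K=96\,C, \qquad L=256\,C. \]

\begin{definition} \label{def_good}
A vertex $u$ is \emph{good} for $\mu$ if
\begin{enumerate}
\item[(a)] $\mu(B_\mu(u)) \geq \kappa$, and
\item[(b)] there are no $K$ vertices, at pairwise $d_\mu$-distances greater than $L$, all of whose unit balls are split by $u$.
\end{enumerate}
\end{definition}

Condition (a) says that $u$ has a substantial set of near twins. It is in the spirit of the measures of Vol'berg and Konyagin \cite{VK}, except that here the metric itself depends on the measure. Condition (b) says that the boundary of $N(u)$ is confined to a few places.

\begin{proof}[Proof of Theorem \ref{thm_structure}]
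Lemma \ref{lem_weights} below provides weights $\mu_0,\mu_1,\ldots$ such that every vertex is good for each of them, $\mu_0(V) \leq 6$, and $2\mu_t \leq \mu_{t+1} \leq 8\mu_t$. Write $d_t$ and $B_t$ for the corresponding distances and unit balls. In particular, $d_{t+1} \geq 2d_t$.

For $p \in V$ define
\[ g_{p,t}(v)=\frac{\mu_t(N(v) \cap B_t(p))}{\mu_t(B_t(p))}. \]
By (a),
\begin{equation} \label{eq_lip}
|g_{p,t}(v)-g_{p,t}(v')| \leq d_t(v,v')/\kappa.
\end{equation}
Since adjacency is symmetric, $g_{p,t}$ is also the $\mu_t$-average of the indicators $\one_{N(a)}$ over $a \in B_t(p)$. Hence, for every $u$,
\begin{equation} \label{eq_close}
\sum_{v \in V} \mu_t(v)\,|g_{p,t}(v)-\one_{N(u)}(v)| \leq 1+d_t(p,u).
\end{equation}

\medskip
\noindent \textbf{A partition for one resolution.}
Let $j$ be the least integer with $2^j \geq 8/\kappa$, and let $\lambda=8^{-j}\kappa$. For each $t$ we construct a partition $\Qcal_t$ whose classes have $d_t$-diameter at most $8$, and such that every $d_t$-ball of radius $\lambda/4$ meets at most $2^{16/\lambda}$ classes.

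Take a maximal set $Z$ with pairwise $d_{t+j}$-distances greater than $2$, and divide $V$ into \emph{cells} by assigning each vertex to a $d_{t+j}$-nearest member of $Z$. The cell of $z$ contains $B_{t+j}(z)$ and has $d_{t+j}$-diameter at most $4$. So every cell $W$ has $\mu_t(W) \geq \lambda$ and $d_t$-diameter at most $\kappa/2$.

For a vertex $u$, let $\hat u$ be the union of the cells $W$ with $\mu_t(W \cap N(u))>\mu_t(W)/2$. By (\ref{eq_lip}), on each cell either $g_{u,t} \geq 1/4$ everywhere or $g_{u,t} \leq 3/4$ everywhere. The cell therefore contributes at least
\[ \tfrac14 \min\{\mu_t(W \cap N(u)),\ \mu_t(W \setminus N(u))\} \]
to the sum in (\ref{eq_close}) with $p=u$. It follows that $\mu_t(N(u) \sd \hat u) \leq 4$.

Put $u$ and $w$ in the same class of $\Qcal_t$ if $\hat u=\hat w$. The classes have diameter at most $8$. Now fix $u$, and let $d_t(u,w) \leq \lambda/4$. If $N(u) \sd \hat u$ has weight less than $\lambda/4$ in a cell $W$, then $N(w) \sd \hat u$ has weight less than $\mu_t(W)/2$ there, so $\hat w$ and $\hat u$ agree on $W$. There are at most $16/\lambda$ other cells. Thus $\hat w$ takes at most $2^{16/\lambda}$ values, as required.

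\medskip
\noindent \textbf{Nesting the partitions.}
Let $q$ be the least integer with $2^q \geq 8L/\lambda$. Choose $I \geq 1$ so large that $\mu_{qI}(v)>8$ for all $v$. Then two vertices share a class of $\Qcal_{qI}$ exactly when they have the same neighborhood. Let $\Pcal_I=\Qcal_{qI}$, let $\Pcal_{I+1}$ consist of the singletons, and let $\Pcal_0=\{V\}$. For $i=I-1,\ldots,1$, attach each part of $\Pcal_{i+1}$ to one class of $\Qcal_{qi}$ that it meets. Obtain $\Pcal_i$ by merging the parts attached to the same class.

We claim that, for $1 \leq i \leq I$ and in the distance $d_{qi}$,
\begin{quote}
$(*)$ the parts of $\Pcal_i$ have diameter at most $16$, and every ball of radius $\lambda/8$ meets at most $2^{16/\lambda}$ of them.
\end{quote}
This holds for $i=I$. If it holds for $i+1$, then the parts of $\Pcal_{i+1}$ have $d_{qi}$-diameter at most $16 \cdot 2^{-q} \leq \lambda/8$. So every vertex of a part of $\Pcal_i$ lies within distance $\lambda/8$ of the corresponding class of $\Qcal_{qi}$. Both assertions for $i$ now follow from the properties of $\Qcal_{qi}$.

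\medskip
\noindent \textbf{Bounding the width.}
For $P \in \Pcal_I$, let $U_P$ be the common neighborhood of its members. This is a union of parts of $\Pcal_I$, and $N(u) \sd U_P$ is empty for $u \in P$.

For $P \in \Pcal_i$ with $i<I$, put $t=q(i+2)$ and $k_0=K+16 \cdot 8^{3q}/\kappa$. We will choose $U_P$ so that, for each $u \in P$, any set $Y \subseteq N(u) \sd U_P$ with pairwise $d_t$-distances greater than $L$ has at most $k_0$ members. This suffices. A maximal such $Y$ covers $N(u) \sd U_P$ by $d_t$-balls of radius $L$, hence by $d_{q(i+1)}$-balls of radius $\lambda/8$. By $(*)$, the set $N(u) \sd U_P$ then meets at most $k_0 2^{16/\lambda} \leq 2^{\mathrm{poly}(C)}$ parts of $\Pcal_{i+1}$.

Note that the balls $B_t(y)$, $y \in Y$, are disjoint. For $i=0$ take $U_P=\emptyset$. Then (a) gives $|Y| \leq \mu_{2q}(V)/\kappa \leq 6 \cdot 8^{2q}/\kappa \leq k_0$.

For $i \geq 1$, put $s=q(i-1)=t-3q$, pick $p \in P$, and let $g=g_{p,s}$. The parts of $\Pcal_i$ have $d_s$-diameter at most $\lambda/8 \leq \kappa/4$, so by (\ref{eq_lip}) the function $g$ varies by at most $1/4$ on each of them. Let $U_P$ be the union of the parts of $\Pcal_i$ on which $g$ is somewhere at least $1/2$. Then $|g-\one_{N(u)}| \geq 1/4$ on $N(u) \sd U_P$.

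By (b), $u$ splits fewer than $K$ of the balls $B_t(y)$, $y \in Y$. On each of the others, $\one_{N(u)}$ is constant and $g$ stays within $2^{-3q}/\kappa \leq 1/8$ of $g(y)$. So $|g-\one_{N(u)}| \geq 1/8$ on the whole ball, and the ball has $\mu_s$-weight at least $8^{-3q}\kappa$. As $d_s(p,u) \leq 1$, inequality (\ref{eq_close}) gives
\[ (|Y|-K) \cdot 8^{-3q}\kappa/8 \leq 2, \]
that is, $|Y| \leq k_0$.
\end{proof}

It remains to find the weights.

\begin{lemma} \label{lem_weights}
Every $C$-linear graph has weights $\mu_0,\mu_1,\ldots$ such that $\mu_0(V) \leq 6$, $2\mu_t \leq \mu_{t+1} \leq 8\mu_t$ for all $t$, and every vertex is good for every $\mu_t$.
\end{lemma}

\begin{proof}
First note that $u$ is good for $\mu$ whenever $\mu(u)>1$. Condition (a) is clear. Also, a neighbor and a non-neighbor of $u$ are at distance at least $\mu(u)$, so $u$ splits no unit ball.

Call $u$ a \emph{suspect} for $\mu$ if $u$ is not good for some $\mu'$ with $\mu/2 \leq \mu' \leq 2\mu$. Define
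\[ \psi_u(\mu)=\max\Big\{0,\ 1-\inf_{\mu'} \|\log_2 \mu-\log_2 \mu'\|_\infty\Big\}, \]
where $\mu'$ ranges over the weights for which $u$ is not good, and $\inf \emptyset=\infty$. This function is continuous. It equals $1$ if $u$ is not good for $\mu$, and it vanishes unless $u$ is a suspect for $\mu$.

Let $n=|V|$, fix an integer $t_0$ with $2^{t_0}>n$, and let $\rho(j)=\min\{2^j,8^j\}$ for $j \in \mathbb Z$. Given numbers $\sigma_s(u) \in [0,2]$ for $0 \leq s \leq t_0$ and $u \in V$, define
\[ \mu_t(u)=\frac{2^t}{n}+\sum_{s=0}^{t_0} \rho(t-s)\,\sigma_s(u) \qquad (t \geq 0). \]
Whatever $\sigma$ is, $2\mu_t \leq \mu_{t+1} \leq 8\mu_t$ and $\mu_s \geq \sigma_s$. By Brouwer's fixed point theorem, we can choose $\sigma$ so that
\[ \sigma_s(u)=2\psi_u(\mu_s) \qquad \text{for all } s \leq t_0 \text{ and } u \in V. \]

Suppose that $u$ is not good for $\mu_t$. If $t \leq t_0$ then $\mu_t(u) \geq \sigma_t(u)=2$, and if $t>t_0$ then $\mu_t(u) \geq 2^t/n>1$. Both contradict the first paragraph. So all vertices are good for all $\mu_t$.

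To bound $\mu_0(V)$, observe that $\sigma_s$ is at most $\mu_s$ and is supported on the suspects for $\mu_s$. Lemma \ref{lem_suspects} below therefore gives $\sigma_s(V) \leq (1+\mu_s(V))/6$. The sum $\Phi=\sum_{t \geq 0} 4^{-t}\mu_t(V)$ is finite, and $\sum_{j \in \mathbb Z} 4^{-j}\rho(j)=3$. Hence
\[ \Phi \leq 2+3\sum_{s=0}^{t_0} 4^{-s}\sigma_s(V) \leq 2+\frac12\Big(\frac43+\Phi\Big), \]
and $\mu_0(V) \leq \Phi \leq 16/3$.
\end{proof}

The next lemma is the only place where linear growth is used. Its proof adapts Haussler's packing argument \cite{Haussler}. We use the following theorem of Haussler, Littlestone and Warmuth \cite{HLW}. For every class of VC-dimension at most $d$ there is a deterministic learning rule whose expected error, given $m$ independent examples, is at most $2d/(m+1)$, for every distribution and every target in the class.

\begin{lemma} \label{lem_suspects}
In a $C$-linear graph, the suspects for any weight $\mu$ have total weight at most $(1+\mu(V))/6$.
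\end{lemma}

\begin{proof}
Let $a=\mu(V)$. Distances in this proof refer to $d_\mu$. If the neighborhoods shatter a set of size $d \geq 1$, then $d(d-1)<2^d \leq Cd$, so $d \leq C$.

Let $S$ consist of $m$ independent draws from $\mu/a$. Apply the above rule to $S$ labeled by $N(v)$, and let $\err(v)$ be the $\mu$-weight of the set on which the output differs from $N(v)$. Then
\begin{equation} \label{eq_err}
\mathbb E\,[\err(v)] \leq \frac{2Ca}{m+1}.
\end{equation}
Two vertices $v,v'$ with the same trace on $S$ produce the same output, and so satisfy $d_\mu(v,v') \leq \err(v)+\err(v')$.

\medskip
\noindent \textbf{Suspects due to (a).}
If $u$ is such a suspect, then the ball of radius $1/2$ around $u$ has $\mu$-weight less than $2\kappa$. Let $Y$ be a maximal set with pairwise distances greater than $1/4$, and take $m=\lceil 32Ca \rceil$. By (\ref{eq_err}) and Markov's inequality, each $y \in Y$ has $\err(y) \leq 1/8$ with probability at least $1/2$. The members of $Y$ for which this happens have distinct traces on $S$. Hence $|Y| \leq 2Cm \leq 64C^2(1+a)$.

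The balls of radius $1/4$ around the members of $Y$ cover $V$, and each one that contains a suspect of the present kind has weight less than $2\kappa$. So these suspects weigh at most $2\kappa|Y| \leq (1+a)/12$.

\medskip
\noindent \textbf{Suspects due to (b).}
Let $w$ be their total weight, and suppose that $w>0$. For each such suspect $u$ there are pairs $(v_i,v_i')$, $i=1,\ldots,K$, with the following properties: $u$ is adjacent to exactly one vertex of each pair, $d_\mu(v_i,v_i') \leq 2$, and the $v_i$ have pairwise distances greater than $L/2$. In particular $a>L/2$, so $M=\lfloor a/8 \rfloor \geq 1$.

Let $M \leq m \leq 2M$. The probability that $S$ meets $N(v_i) \sd N(v_i')$ is at most $2m/a \leq 1/2$. By (\ref{eq_err}), the probability that $\err(v_i)>L/4$ is at most $16C/(L/4)=1/4$. So the expected number of indices $i$ for which neither event occurs is at least $K/4$. For these indices the $v_i$ have distinct traces on $S$, and each has the same trace as its partner $v_i'$. Adding $u$ to $S$ separates all the partners. It therefore increases the number of traces by at least $K/4$ in expectation.

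Let $f(m)$ be the expected number of traces on $m$ draws. We have shown that $f(m+1)-f(m) \geq (w/a)K/4$ for $M \leq m \leq 2M$. Summing,
\[ (M+1)\frac{wK}{4a} \leq f(2M+1) \leq 2C(M+1). \]
Thus $w \leq 8Ca/K=a/12$.
\end{proof}

\subsection{Half-space embeddings for classes of linear growth}

We now turn to the main consequence of the structure theorem.

\begin{theorem} \label{thm_embedding}
For every $C$ there is a $D$ such that every $C$-linear concept class, and every $C$-linear graph, has dimension at most $D$.
\end{theorem}

By \cite{PS}, membership in such a class can therefore be decided with constant unbounded-error communication. The theorem applies to every graph class with linear neighborhood complexity. These include the classes of bounded expansion, twin-width, merge-width or flip-width (see \cite{BG}), and the small hereditary classes \cite{SZZ}.

It is enough to treat graphs. We describe a procedure that decides adjacency in a bounded number of steps, and then carry it out using matrices of bounded rank.

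Fix a tree $\Pcal_0,\ldots,\Pcal_T$ of width $k \geq 1$. A \emph{node} is a part together with its level, and $[v]_t$ is the node of level $t$ containing $v$. Order $V$ so that every node is an interval. The definition of width gives two facts.
\begin{enumerate}
\item[(A)] A vertex splits at most $k$ nodes of each level.
\item[(B)] If $[u]_t=[w]_t$ and $t<T$, then $N(u) \sd N(w)$ meets at most $2k$ nodes of level $t+1$.
\end{enumerate}
For (A), note that a node of level $t+1$ that is split by $u$ must meet $N(u) \sd U_{[u]_t}$.

The set of nodes split by $u$ is closed under taking ancestors. We use its long-path decomposition, familiar from data structures \cite{BF}. If a split node $Q$ has split children, its \emph{heavy} child is the one whose subtree contains the deepest split node, with ties broken to the left. This choice depends only on $Q$ and $N(u) \cap Q$. A split node that is not a heavy child is a \emph{head}. Following heavy children from a head yields a \emph{branch} of $u$, and the branches partition the nodes split by $u$. The \emph{witness} of a branch is the leftmost non-neighbor of $u$ in its last node. The witness belongs to every node of the branch.

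The set $R(u)$ of \emph{records} of $u$ has members of two kinds, and each record has a \emph{depth}.
\begin{itemize}
\item Every maximal interval contained in $N(u)$ is a record. Its depth is the least level of a node contained in it.
\item For every head $Q$ of $u$, the pair $(Q,\,N(u) \cap Q)$ is a record. Its depth is the level of $Q$. This record determines the branch starting at $Q$, and its witness.
\end{itemize}
Order $\Omega=\bigcup_u R(u)$ linearly so that depths are nondecreasing. Put $r=20k^2$. Let $\Lcal(u,w)$ consist of those members of $R(u)$ that are among the first $r$ elements of $R(u) \sd R(w)$. The procedure is the following.

\begin{quote}
On input $(u,v)$, let $(x_i,y_i)=(u,v)$ for even $i$ and $(x_i,y_i)=(v,u)$ for odd $i$. Start with $W_0=\{v\}$. For $i=0,\ldots,2k$, let
\[ \Lcal_i=\bigcup_{w \in W_i} \Lcal(x_i,w), \]
and let $W_{i+1}$ be the set of witnesses of the branches recorded in $\Lcal_i$. Accept if some $\Lcal_i$ contains an interval to which $y_i$ belongs.
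\end{quote}

\begin{proof}[Proof of Theorem \ref{thm_embedding}]
By Lemma \ref{lem_search} below, the procedure accepts exactly the adjacent pairs. We simulate it by rational approximation, an idea that goes back to \cite{BRS}.

Say that $F: V \times V \to \R$ has \emph{cost} at most $c$ if it is a limit of entrywise quotients $A/B$, where $A$ and $B$ are matrices of rank at most $c$ and $B$ has positive entries. The functions of cost at most $c$ are closed under limits and scalar multiples. A function of only one of the two arguments has cost $1$. Rank is submultiplicative under entrywise products, and
\[ \frac AB+\frac{A'}{B'}=\frac{AB'+A'B}{BB'}, \qquad \frac AB \cdot \frac{A'}{B'}=\frac{AA'}{BB'}, \qquad \frac{A/B}{A'/B'}=\frac{AB'A'}{BA'A'}. \]
So if $F$ and $F'$ have cost at most $c$, then $F+F'$ and $FF'$ have cost at most $2c^3$. So does $F/F'$, provided that $F'$ vanishes nowhere.

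A map $V \times V \to \R^J$, with $J$ finite, has cost at most $c$ if its composition with every linear functional does. Linear maps do not increase this cost, however large $J$ is. A \emph{slot} over $J$ is such a map whose values are standard basis vectors or $0$. On each input, a slot either holds an element of $J$ or is empty. Below, ``bounded'' means bounded in terms of $k$.

The set $W_0$ is held in one slot of cost $1$. Suppose that $W_i$ is held in $r^i$ slots of bounded cost, and let $\xi$ be one of them. The map
\[ \delta=\Big(\sum_{w \in V} \xi_w\Big)\one_{R(x_i)}-\sum_{w \in V} \xi_w \one_{R(w)}, \]
with values in $\R^\Omega$, has bounded cost. It equals $\one_{R(x_i)}-\one_{R(w)}$ when $\xi$ holds $w$, and $0$ when $\xi$ is empty.

Let $\lead(\delta)$ be the vector that keeps only the first nonzero coordinate of $\delta$, with $\lead(0)=0$. By Lemma \ref{lem_lead} below, both $\lead(\delta)$ and its coordinatewise absolute value have bounded cost. Their average is a slot. It holds the first element of the symmetric difference if that element lies in $R(x_i)$, and is empty otherwise. Replace $\delta$ by $\delta-\lead(\delta)$ and repeat, for $r$ rounds in all. Doing this for each $\xi$ gives $r^{i+1}$ slots of bounded cost that together hold $\Lcal_i$. The linear map that sends each branch record to its witness, and each interval to $0$, turns them into slots holding $W_{i+1}$.

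Next we test whether a slot holds an interval $[\alpha,\beta]$ containing $y_i$. Order $V \times \{0,1,2\}$ lexicographically, and consider the sums of basis vectors
\[ e_{(\alpha,0)}+e_{(y_i,1)} \qquad \text{and} \qquad e_{(\beta,2)}+e_{(y_i,1)}. \]
The first summands are taken to be $0$ if the slot holds no interval. They are thus linear in the slot, and both sums have bounded cost. The leading coordinate of the first sum has tag $0$ exactly when an interval is held and $\alpha \leq y_i$. The leading coordinate of the second has tag $2$ exactly when an interval is held and $\beta<y_i$. By Lemma \ref{lem_lead}, the indicators of these two events have bounded cost. Their difference is the required test.

Add up the boundedly many tests and subtract $1/2$. The result has bounded cost. It is at least $1/2$ on adjacent pairs and equals $-1/2$ on all other pairs. If $A/B$ approximates it to within less than $1/2$, then $A$ is a matrix of bounded rank with the required signs.
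\end{proof}

\begin{lemma} \label{lem_search}
The procedure accepts $(u,v)$ if and only if $u$ and $v$ are adjacent.
\end{lemma}

\begin{proof}
An interval in $\Lcal_i$ is contained in $N(x_i)$, so only adjacent pairs are accepted. The converse takes three steps.

\medskip
\noindent \textbf{A path from the root to a leaf meets at most $k$ branches of any given vertex.}
List the branches in the order in which the path meets them. The head of each branch after the first is a child of a node of the preceding branch. By the choice of heavy children, the preceding branch ends at least as deep. So all the listed branches contain a node on the level of the last head, and (A) applies.

\medskip
\noindent \textbf{If $[x]_t=[w]_t$ and $t<T$, then $\Lcal(x,w)$ contains every record in $R(x) \setminus R(w)$ of depth at most $t+1$.}
We show that there are at most $10k^2$ such records. By symmetry, $R(x) \sd R(w)$ then has at most $r$ records of depth at most $t+1$, which proves the assertion. Let $\Delta=N(x) \sd N(w)$. By (B), at most $2k$ nodes of level $t+1$ meet $\Delta$.

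An interval in $R(x) \setminus R(w)$ contains a point of $\Delta$, or lies immediately next to one in the order of $V$. Let $Q$ be the node of level $t+1$ containing that point. If the interval has depth at most $t+1$, it is not a proper subset of $Q$. It therefore contains the first point of $Q$, the point just before $Q$, or the point just after $Q$. The intervals in $R(x)$ are disjoint, so there are at most $6k$ of this kind.

Call a node of level at most $t+1$ \emph{dirty} if it meets $\Delta$, and \emph{clean} otherwise. The dirty nodes lie on at most $2k$ paths from the root. By the first step, they meet at most $2k^2$ branches of $x$ and at most $2k^2$ branches of $w$. In particular, at most $2k^2$ branch records of $x$ have a dirty head.

Now let $Q$ be a clean head of $x$ whose record is not in $R(w)$. Then $w$ splits $Q$, but $Q$ is not a head of $w$. So $Q$ is the heavy child of its parent for $w$ and not for $x$, which forces the parent to be dirty. Thus $Q$ is the first clean node on a branch of $w$ that contains a dirty node. There are at most $2k^2$ such nodes. The total is at most $6k+4k^2 \leq 10k^2$.

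\medskip
\noindent \textbf{Adjacent pairs are accepted.}
Suppose that $u$ and $v$ are adjacent and the procedure does not accept. We construct levels $0=t_0<t_1<\cdots<t_{2k+1}$ and vertices $w_i \in W_i$ such that
\[ [w_i]_{t_i}=[x_i]_{t_i} \qquad \text{and} \qquad y_i \notin N(w_i). \]
Start with $w_0=v$, which is not its own neighbor. Suppose that $t_i$ and $w_i$ are given, with $i \leq 2k$. Since $y_i \in N(x_i)$, we have $w_i \neq x_i$, and so $t_i<T$. Let $Q=[y_i]_{t_i+1}$.

If $x_i$ did not split $Q$, then $Q$ would lie in a maximal interval of $N(x_i)$. That interval has depth at most $t_i+1$. It contains $y_i$, so it is not a record of $w_i$. By the second step it would belong to $\Lcal_i$, and the procedure would accept.

Hence $Q$ lies on a branch $\gamma_i$ of $x_i$. The head of $\gamma_i$ has level at most $t_i+1$ and contains the point $y_i$, on which $N(x_i)$ and $N(w_i)$ differ. By the second step, the record of $\gamma_i$ is in $\Lcal_i$. Let $w_{i+1}$ be its witness, and let $t_{i+1}>t_i$ be the last level $t$ for which $[y_i]_t$ is on $\gamma_i$. The witness lies in $[y_i]_{t_{i+1}}$ and is not adjacent to $x_i$. As $(x_{i+1},y_{i+1})=(y_i,x_i)$, this is what was required.

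The branches $\gamma_0,\gamma_2,\ldots,\gamma_{2k}$ of $u$ all meet the path from the root to $v$. They are distinct, since $\gamma_i$ has no node on that path beyond level $t_{i+1}$, while each later one does. These $k+1$ branches contradict the first step.
\end{proof}

The last lemma is closely related to the theorem of G\"o\"os, Harms, Imbach and Sokolov \cite{GHIS} that testing whether two strings differ in at most $r$ places has sign-rank bounded in terms of $r$. We need to identify the first differences, in a form that later steps can use.

\begin{lemma} \label{lem_lead}
For every $c$ there is a $c'$ with the following property. For any $n$, if $\delta: V \times V \to \{0,1,-1\}^n$ has cost at most $c$, then $\lead(\delta)$ and its coordinatewise absolute value have cost at most $c'$.
\end{lemma}

\begin{proof}
Append a coordinate $\delta_{n+1}=1$. This raises the cost to at most $2c^3$. Let $i^*$ be the index of the first nonzero coordinate. For every real function $\varphi$ of the index,
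\[ \varphi(i^*)=\lim_{\epsilon \to 0^+} \frac{\sum_i \epsilon^i \varphi(i)\delta_i}{\sum_i \epsilon^i\delta_i}. \]
The numerator and denominator are linear functionals of $\delta$, and the denominator vanishes nowhere when $0<\epsilon<1/2$. So the basis vector $e_{i^*}$ has cost bounded in terms of $c$. Furthermore,
\[ \delta_{i^*}=\lim_{\epsilon \to 0^+} \epsilon^{-i^*}\sum_i \epsilon^i\delta_i. \]
For each fixed $\epsilon$, the expression on the right is a linear functional of $e_{i^*}$ times a linear functional of $\delta$. So $\delta_{i^*}$ also has cost bounded in terms of $c$. Deleting the last coordinate of $\delta_{i^*}e_{i^*}$ and of $e_{i^*}$ gives the two required maps.
\end{proof}

\section{Embeddings may fail just beyond linear growth}

\subsection{More preliminaries}

Our lower bound uses the counting method of Alon, Frankl and R\"odl \cite{AFR}, which rests on the following theorem.

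\begin{theorem}[Warren \cite{Warren}]
If $M \geq p$, then $M$ real polynomials of degree at most $2$ in $p$ variables have at most $(8eM/p)^p$ sign patterns without zeros.
\end{theorem}

Take $M=n^2$ and $p=2Dn$, where $n \geq 2D$. It follows that, for any $n' \leq n$, at most $(11n)^{2Dn}$ sign matrices of size $n' \times n$ have sign-rank at most $D$.

\subsection{A class of linear growth and nearly linear dual growth with large dimension}

\begin{theorem} \label{thm_sharp}
Let $g$ be any function with $g(m)/m \to \infty$. For every $D$ there is a class $H$ with $\dim(H)>D$ such that, for all $m \geq 1$,
\[ \pi_H(m) \leq 9m \qquad \text{and} \qquad \pi^*_H(m) \leq \max\{4m,\ g(m)\}. \]
The same holds with the roles of $\pi_H$ and $\pi^*_H$ exchanged.
\end{theorem}

\begin{proof}
The last assertion follows by exchanging instances and concepts. For the first, we use a layered random construction of the kind introduced by Pyber, R\"odl and Szemer\'edi \cite{PRS}.

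Let $\ell=2D+1$, $b_1=2$, $b_{i+1}=b_i^4$ and $b=b_\ell$. Let $n$ be a large multiple of $b$, and let $|\Xcal|=n$. For $i=1,\ldots,\ell$, layer $i$ consists of $n_i=n/b_i$ bins. There are at most $n$ bins in all. Each instance joins one uniformly random bin in each layer, and all choices are independent. The concepts are the contents of the bins. We show that each of the three requirements holds with probability tending to $1$ as $n \to \infty$.

\medskip
\noindent \textbf{The dimension.}
The incidence matrix of bins and instances is uniformly distributed over at least $(n/b)^{(2D+1)n}$ matrices. At most $(11n)^{2Dn}$ of them have sign-rank at most $D$, which is a vanishing fraction.

\medskip
\noindent \textbf{The growth function.}
Let $A$ be a set of $m$ instances, and put $\theta=n/m$. Call a bin \emph{crowded} if it contains at least two points of $A$. The number of traces on $A$ is at most $1+m$ plus the number of crowded bins.

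The layers with $b_i \geq \theta$ have at most $2m$ bins altogether. At most one layer has $\theta^{1/4}<b_i<\theta$, and it has at most $m/2$ crowded bins. Call the remaining layers, those with $b_i \leq \theta^{1/4}$, \emph{fine}. They exist only if $m \leq n/16$.

Give each bin of layer $i$ the value $\binom m2/n_i^2$. The probability that several given bins are all crowded is at most the product of their values. Indeed, after choosing a pair of points for each bin, the resulting requirements are either independent or contradictory. The values in the fine layers add up to at most
\[ \sum_{i \text{ fine}} \frac{m^2}{2n_i}=\frac{m}{2\theta}\sum_{i \text{ fine}} b_i \leq m\theta^{-3/4}. \]
So the probability that some $A$ of size $m$ has $4m$ crowded bins in the fine layers is at most
\[ \binom nm \frac{(m\theta^{-3/4})^{4m}}{(4m)!} \leq (e\theta)^m \Big(\frac e4\Big)^{4m}\theta^{-3m} \leq \Big(\frac mn\Big)^{2m}. \]
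The sum of these bounds over $1 \leq m \leq n/16$ tends to $0$. Outside these events, $\pi_H(m) \leq 1+m+2m+m/2+4m \leq 9m$ for all $m$.

\medskip
\noindent \textbf{The dual growth function.}
Given $m$ bins, call an instance \emph{shared} if it lies in at least two of them. The bins cut $\Xcal$ into at most $1+m+s$ regions, where $s$ is the number of shared instances. Instances are shared independently, each with probability at most $(mb/n)^2$. So, for an integer $a \geq 2$, the probability that some $m$ bins have $am$ shared instances is at most
\begin{equation} \label{eq_shared}
\binom nm \binom{n}{am}\Big(\frac{mb}{n}\Big)^{2am} \leq \Big(\frac{en}{m}\Big)^m \Big(\frac{eb^2m}{an}\Big)^{am}.
\end{equation}

For $a=30b^2$ this is at most $(m/(30n))^m$, and the sum over $1 \leq m \leq n$ tends to $0$. Thus, with probability tending to $1$, $\pi^*_H(m) \leq (30b^2+2)m$ for all $m$. This is at most $g(m)$ once $m$ exceeds some $m_0$ that does not depend on $n$.

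For each of the finitely many $m \leq m_0$, take $a=2$. Then (\ref{eq_shared}) is $O(n^{-m})$. So, with probability tending to $1$, $\pi^*_H(m) \leq 4m$ for all these $m$.
\end{proof}

Theorems \ref{thm_embedding} and \ref{thm_sharp} locate the point at which bounds on growth stop guaranteeing an embedding in a fixed dimension. Two linear bounds suffice, whatever their slopes, and neither can be relaxed by a factor that tends to infinity. We have not tried to optimize the dependence of $D$ on $C$. The value that our proof gives is very large, and its true order remains open.

\end{document}
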